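# FIXED POINTS OF α-NONEXPANSIVE MAPPINGS: EXISTENCE IN SUPERREFLEXIVE SPACES AND FAILURE IN A REFLEXIVE SPACE FOR 0 < α ≤ 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a separable reflexive Banach space in which, for every $\alpha\in(0,\frac12]$, some nonempty bounded closed convex set admits an α-nonexpansive self-mapping without fixed points. The mappings are single-valued and Hölder continuous of every order less than one, and they satisfy the stronger, unsquared form of the defining inequality. Thus the recent fixed point theorem for nonexpansive mappings in reflexive spaces, which is the case $\alpha=0$, fails for arbitrarily small positive α. In the other direction, we prove that for every $\alpha<1$, a single-valued α-nonexpansive self-mapping of a nonempty weakly compact convex set has a fixed point whenever the space has Szlenk index at most ω. In particular, the theorem of Aoyama and Kohsaka extends from uniformly convex spaces to superreflexive spaces.

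**Key Words and Phrases:** α-nonexpansive mapping, generalized nonexpansive mapping, fixed point property, reflexive space, Szlenk index.

**2020 Mathematics Subject Classification:** 47H10, 47H09, 46B10, 46B20.

## 1. Introduction

All Banach spaces in this paper are real. Let $C$ be a nonempty closed convex subset of a Banach space $X$. For a mapping $T:C\to C$, we write $F(T)$ for its set of fixed points and put $r(x)=\|x-Tx\|$. A sequence $\{x_n\}$ with $r(x_n)\to0$ is called an approximate fixed point sequence.

In 2011, Aoyama and Kohsaka [2] called $T$ *α-nonexpansive*, where $\alpha<1$, if
$$\|Tx-Ty\|^2\le(1-2\alpha)\|x-y\|^2+\alpha\|Tx-y\|^2+\alpha\|x-Ty\|^2,\quad\forall x,y\in C. \tag{1.1}$$
They proved that, when $X$ is uniformly convex, such a mapping has a fixed point exactly when it has a bounded orbit. The class was studied further by Ariza-Ruiz et al. [3]. In a Hilbert space, the values $\alpha=0,\frac13,\frac12$ give the nonexpansive, hybrid and nonspreading mappings.

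The unsquared inequality
$$\|Tx-Ty\|\le(1-2\alpha)\|x-y\|+\alpha\|Tx-y\|+\alpha\|x-Ty\|,\quad\forall x,y\in C, \tag{1.2}$$
is older. It is the case $b=0$ of the condition
$$\|Tx-Ty\|\le a\|x-y\|+b\big(r(x)+r(y)\big)+c\big(\|Tx-y\|+\|x-Ty\|\big),\quad\forall x,y\in C, \tag{1.3}$$
where $a,b,c\ge0$ and $a+2b+2c=1$. In 1973, Goebel, Kirk and Shimi [11] proved a fixed point theorem for continuous mappings of this kind in uniformly convex spaces. Bogin [6] treated weakly compact convex sets with normal structure, and Bae [4] and Smyth [20] obtained results beyond normal structure. The generalized α-nonexpansive mappings of Pant and Shukla [19] are those for which the inequality in (1.2) holds whenever $\frac12r(x)\le\|x-y\|$.

**Remark 1.1.** For $0\le\alpha\le\frac12$, the right side of (1.2) is a convex combination, so (1.2) implies (1.1). For $\alpha<0$, taking $x=y$ in (1.1) shows that $T$ is the identity.

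In 2023, Li, Zhang and Wang [16] introduced a multi-valued version of (1.1) in Hilbert spaces by means of the Hausdorff metric, and studied the existence and approximation of fixed points. Our counterexamples are single-valued, so they also apply to the Banach space version of that class. Our existence results concern single-valued mappings only. Some restriction is needed, since the bounded orbit criterion, as stated in [16, Theorem 3.8], does not hold for all compact-valued mappings.

**Example 1.2.** The mapping $Tx=\{x-1,x+1\}$ on $\mathbb R$ is nonexpansive for the Hausdorff metric. It has the bounded orbit $0,1,0,1,\dots$ and no fixed point.

For nonexpansive mappings, Alspach [1] showed in 1981 that weak compactness of $C$ does not guarantee a fixed point. In 2026, a preprint of OpenAI [18] solved Kirk's problem by proving that every nonexpansive self-mapping of a nonempty bounded closed convex subset of a reflexive space has a fixed point. Many earlier theorems on nonexpansive mappings have been carried over to wider classes (see [5, 6, 20]). It is therefore natural to ask whether this one holds under (1.1) or (1.2). More generally, does the fixed point property of a space for nonexpansive mappings imply the same property for these classes?

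We answer both questions negatively for every $\alpha\in(0,\frac12]$, using a single separable reflexive space (Theorem 4.1 and Corollary 4.2). Together with known results, this determines all coefficients for which (1.3) forces a fixed point on bounded closed convex subsets of separable reflexive spaces (Corollary 4.3). We also show that no such example exists, for any $\alpha<1$, on a weakly compact convex subset of a space with Szlenk index at most ω (Theorem 3.4). Hence, for $0<\alpha\le\frac12$, uniform convexity in the theorem of Aoyama and Kohsaka can be replaced by superreflexivity but not by reflexivity. We do not decide the case $\frac12<\alpha<1$ in general reflexive spaces. The proofs of Theorems 3.4 and 4.1 do not use [18].

## 2. Preliminaries

This section collects the known results that we use.

**Definition 2.1.** Let $D\subset X^*$ be weak\* compact and let $\varepsilon>0$. We denote by $s_\varepsilon(D)$ the set of all $f\in D$ such that $\operatorname{diam}(V\cap D)>\varepsilon$ for every weak\* neighborhood $V$ of $f$. This set is again weak\* compact. The space $X$ has *Szlenk index at most ω*, written $Sz(X)\le\omega$, if for every $\varepsilon>0$ some finite iterate $s_\varepsilon^k(B_{X^*})$ of the closed dual unit ball is empty.

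**Lemma 2.2.** (See [15].) *The condition $Sz(X)\le\omega$ is invariant under isomorphisms. It holds for every superreflexive space and for $c_0$.*

**Lemma 2.3.** [7] *Let $W$ be a relatively weakly compact subset of a Banach space $Y$. Then there are a linear subspace $X_0\subset Y$ and a norm $|\cdot|_0$ on $X_0$ such that $(X_0,|\cdot|_0)$ is a reflexive Banach space, its inclusion into $Y$ is continuous, and its closed unit ball contains $W$.*

If $Y$ is separable, so is $X_0$. Indeed, countably many functionals then separate the points of $X_0$, and by reflexivity their span is norm dense in $X_0^*$.

The next lemma is used only in Corollaries 4.2 and 4.3.

**Lemma 2.4.** *Let $C$ be a nonempty bounded closed convex subset of a separable reflexive space, and let $T:C\to C$ satisfy (1.3). Then $F(T)\neq\emptyset$ in each of the following cases:*

(i) $b>0$ *and* $c>0$ (Bogin [6]);

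(ii) $a>0$, $b>0$ *and* $c=0$ (Greguš [12]);

(iii) $a=c=0$ (Wong [21]);

(iv) $b=c=0$ (OpenAI [18]).

We shall also use the Eberlein–Šmulian theorem, and the fact that a bounded sequence in the space $\mathcal C(\Gamma)$ of continuous functions on a compact space converges weakly if it converges pointwise to a continuous function.

Finally, we describe Alspach's construction [1] in the form that we need. Give $\Omega=[0,1)^2$ Lebesgue measure. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the norms of $L_1(\Omega)$ and $L_2(\Omega)$, and $\langle h,z\rangle=\int_\Omega hz$. The baker's transformation
$$\tau(s,t)=\begin{cases}(2s,\frac t2),& s<\frac12,\\[2pt] (2s-1,\frac{t+1}2),& s\ge\frac12,\end{cases}$$
is invertible, measure preserving and ergodic. Hence $Uz=z\circ\tau$ defines a unitary operator on $L_2(\Omega)$ which preserves integrals and $\|\cdot\|_1$. Its adjoint is $U^*z=z\circ\tau^{-1}$, and only constants are fixed by $U$ or $U^*$. Put
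$$Z=\Big\{z\in L_2(\Omega):|z|\le1\text{ a.e.},\ \int_\Omega z=0\Big\}.$$
We always give $Z$ the weak topology of $L_2(\Omega)$, in which it is compact and metrizable.

For a measurable function $\xi:[0,1)\to[0,1]$, let $z_\xi(s,t)=1$ if $t<\xi(s)$, and $z_\xi(s,t)=-1$ otherwise. Put
$$E=\Big\{z_\xi:\int_0^1\xi=\tfrac12\Big\}\subset Z.$$
Define $P:Z\to E$ by $Pz=z_\xi$, where $2\xi(s)-1=\int_0^1z(s,t)\,dt$. Define $J:Z\to E$ by
$$Jz=P\Big(\frac{z+Uz}2\Big).$$

**Lemma 2.5.** *The set $E$ is complete for $\|\cdot\|_1$. Moreover,*

(i) $\|Jz-Jw\|_1\le\frac12\|(I+U)(z-w)\|_1\le\|z-w\|_1$ *for all* $z,w\in Z$;

(ii) $\|Ju-u\|_1=\frac12\|Uu-u\|_1>0$ *for all* $u\in E$;

(iii) *if $u_n\in E$ and $\|Uu_n-u_n\|_1\to0$, then $u_n\to0$ weakly.*

*Proof.* We have $\|z_\xi-z_\eta\|_1=2\int_0^1|\xi-\eta|$, which gives completeness. It also gives
$$\|Pz-Pw\|_1=\int_0^1\Big|\int_0^1(z-w)(s,t)\,dt\Big|\,ds\le\|z-w\|_1,$$
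and (i) follows.

Let $u=z_\xi\in E$. By the definition of τ, we have $Uu=z_{\xi'}$, where
$$\xi'(s)=\begin{cases}\min\{2\xi(2s),1\},&s<\frac12,\\ \max\{2\xi(2s-1)-1,0\},&s\ge\frac12.\end{cases}$$
Therefore $Ju=z_{(\xi+\xi')/2}$, which proves the equality in (ii). The only fixed point of $U$ in $Z$ is $0$, and $0\notin E$. Hence $Uu\ne u$.

In (iii), we have $\|Uu_n-u_n\|_2^2\le2\|Uu_n-u_n\|_1\to0$. So every weak cluster point of $\{u_n\}$ is a fixed point of $U$ in $Z$, and hence equals $0$. Since $Z$ is compact, (iii) follows. ∎

## 3. Existence results

No continuity of $T$ is assumed in this section. We begin with two estimates. The first is condition (E) of García-Falset, Llorens-Fuster and Suzuki [9]. The second is a uniform counterpart of known results on approximate fixed points (compare [3, 4]).

**Lemma 3.1.** *Let $T:C\to C$ be α-nonexpansive with $0\le\alpha<1$.*

(i) *For all $x,p\in C$,*
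$$\|Tx-p\|\le\|x-p\|+\frac2{1-\alpha}r(p).$$

(ii) *Suppose that $\alpha>0$ and the orbit $\{T^nx:n\ge0\}$ has diameter at most $d$. Then for every integer $k\ge1$ there is $n$ with $0\le n<k^2$ and $r(T^nx)^2\le\frac{2d^2}{\alpha k}$.*

*Proof.* (i) Put $A=\|Tx-p\|$, $B=\|x-p\|$ and $r=r(p)$. By (1.1),
$$(A-r)^2\le\|Tx-Tp\|^2\le(1-2\alpha)B^2+\alpha A^2+\alpha(B+r)^2.$$
Hence $(1-\alpha)(A^2-B^2)\le2r(A+B)$, which gives (i).

(ii) Put $x_n=T^nx$, $N=k^2$ and
$$a_j=\frac1N\sum_{n=0}^{N-1}\|x_{n+j}-x_n\|^2,\qquad j\ge0.$$
Shifting the range of summation by one changes this average by at most $d^2/N$. For $j\ge1$, apply (1.1) to $x_{n+j}$ and $x_n$ and average over $n$. We obtain
$$a_j-\frac{d^2}N\le(1-2\alpha)a_j+\alpha a_{j+1}+\alpha\Big(a_{j-1}+\frac{d^2}N\Big).$$
Thus $a_{j+1}-a_j\ge a_j-a_{j-1}-\frac{2d^2}{\alpha N}$. Since $a_0=0$, summing twice gives
$$d^2\ge a_k\ge ka_1-\frac{k(k-1)d^2}{\alpha N}\ge ka_1-\frac{d^2}\alpha.$$
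So $a_1\le\frac{2d^2}{\alpha k}$. As $a_1$ is the average of $r(x_n)^2$ over $0\le n<N$, (ii) follows. ∎

**Lemma 3.2.** *Let $K$ be a nonempty bounded closed convex set, and let $T:K\to K$ be α-nonexpansive with $0\le\alpha<1$. For every $\delta>0$ there is $L>0$ such that, for each $x\in K$, some $q\in K$ satisfies*
$$r(q)\le\delta\quad\text{and}\quad\|q-p\|\le\|x-p\|+Lr(p),\quad\forall p\in K.$$

*Proof.* Let $d=\operatorname{diam}K$. If $\alpha>0$, choose $k$ with $\frac{2d^2}{\alpha k}\le\delta^2$ and take $q=T^nx$ as in Lemma 3.1(ii). Iterating Lemma 3.1(i) gives the result with $L=2k^2/(1-\alpha)$.

If $\alpha=0$, take $L>d/\delta$. By the contraction principle, there is $q\in K$ with $(1+L)q=x+LTq$. Then $r(q)=\|x-q\|/L\le\delta$, and
$$(1+L)\|q-p\|\le\|x-p\|+L\|q-p\|+Lr(p),$$
as required. ∎

The following is a version of the Goebel–Karlovitz lemma [10, 14]; see also [5, Lemma 3.1].

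**Lemma 3.3.** *Let $T:K\to K$ be α-nonexpansive with $0\le\alpha<1$, where $K$ is minimal among nonempty weakly compact convex $T$-invariant sets. Put $\varrho=\inf_{x\in K}\sup_{y\in K}\|x-y\|$. Then $\|x_n-x\|\to\varrho$ for every approximate fixed point sequence $\{x_n\}\subset K$ and every $x\in K$.*

*Proof.* The function $x\mapsto\limsup_n\|x_n-x\|$ is convex and continuous. By Lemma 3.1(i), its sublevel sets in $K$ are $T$-invariant. By minimality, it has a constant value $c$ on $K$, and clearly $c\le\varrho$.

If $w$ is a weak cluster point of $\{x_n\}$, then $\|w-y\|\le c$ for all $y\in K$. Hence $c=\varrho$. The same argument applies to every subsequence, so the limit exists. ∎

The next proof combines Maurey's idea of finding approximate fixed points metrically between two given ones [17] with weak\* limits of norming functionals, as used in [8]. We iterate this step along the Szlenk derivation.

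**Theorem 3.4.** *Let $X$ be a Banach space with $Sz(X)\le\omega$, let $C\subset X$ be nonempty, weakly compact and convex, and let $\alpha<1$. Then every α-nonexpansive mapping $T:C\to C$ has a fixed point.*

*Proof.* By Remark 1.1, we may assume $\alpha\ge0$. Suppose that $F(T)=\emptyset$. Zorn's lemma gives a minimal set $K\subset C$ as in Lemma 3.3. It is not a singleton, so $\varrho>0$. By Lemma 3.2, $K$ contains a weakly convergent approximate fixed point sequence $\{z_n\}$. After a translation and a dilation, we may assume that $z_n\to0\in K$ weakly and $\varrho=1$.

Put $D_k=s_{1/3}^k(B_{X^*})$. We prove the following statement by induction on $k\ge0$.

$(P_k)$ *For every $\eta\in(0,1)$ there is $\delta>0$ such that, whenever $p\in K$ and $r(p)\le\delta$, some $f\in D_k$ satisfies $f(p)\ge1-\eta$.*

By Lemma 3.3, the norms of every approximate fixed point sequence in $K$ tend to $1$. Together with the Hahn–Banach theorem, this gives $(P_0)$.

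Assume $(P_k)$, and let $\eta\in(0,1)$. Put $\theta=\eta/2$ and $\varepsilon=\theta/10$. Let $\delta'$ be given by $(P_k)$ for ε, and let $L$ be given by Lemma 3.2 for $\delta'$. Put $\delta=\varepsilon/L$, and fix $p\in K$ with $r(p)\le\delta$.

Applying Lemma 3.2 to $(1-\theta)p+\theta z_n$, we obtain $q_n\in K$ with $r(q_n)\le\delta'$ and
$$\|q_n-p\|\le\theta\|z_n-p\|+\varepsilon,\qquad \|q_n-z_n\|\le(1-\theta)\|z_n-p\|+Lr(z_n). \tag{3.1}$$
Choose $f_n\in D_k$ with $f_n(q_n)\ge1-\varepsilon$.

We now take all limits along a fixed free ultrafilter on $\mathbb N$. Let $q$ be the weak limit of $\{q_n\}$, and let $f\in D_k$ be the weak\* limit of $\{f_n\}$. Since $\|z_n-p\|\to1$ and $z_n\to0$ weakly, (3.1) yields
$$\|q-p\|\le\lim\|q_n-p\|\le\theta+\varepsilon,\qquad\|q\|\le1-\theta.$$
It follows that $\lim\|q_n-q\|\le2(\theta+\varepsilon)$, while
$$\lim(f_n-f)(q_n-q)=\lim f_n(q_n-q)\ge(1-\varepsilon)-(1-\theta)=\theta-\varepsilon.$$
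Therefore
$$\lim\|f_n-f\|\ge\frac{\theta-\varepsilon}{2(\theta+\varepsilon)}=\frac9{22}>\frac13.$$
So every weak\* neighborhood of $f$ contains some $f_n$ with $\|f_n-f\|>\frac13$. Hence $f\in D_{k+1}$. Moreover,
$$f(p)=\lim f_n(p)\ge1-\varepsilon-(\theta+\varepsilon)\ge1-\eta.$$
This proves $(P_{k+1})$.

Since $r(z_n)\to0$, statement $(P_k)$ implies $D_k\neq\emptyset$. This holds for every $k$, contrary to $Sz(X)\le\omega$. ∎

**Corollary 3.5.** *Let $C$ be a nonempty closed convex subset of a superreflexive space, and let $T:C\to C$ be α-nonexpansive for some $\alpha<1$. Then $F(T)\ne\emptyset$ if and only if $\{T^nx_0\}$ is bounded for some $x_0\in C$.*

*Proof.* A fixed point has a bounded orbit. Conversely, let $\{T^nx_0\}$ be bounded. We may assume $\alpha\ge0$. There is a bounded sequence $\{p_n\}\subset C$ such that $\Phi(x)=\limsup_n\|p_n-x\|$ satisfies $\Phi(Tx)\le\Phi(x)$ on $C$. For $\alpha=0$, take the orbit itself. For $\alpha>0$, take an approximate fixed point sequence in the orbit, using both parts of Lemma 3.1.

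The set $\{x\in C:\Phi(x)\le\Phi(x_0)\}$ is then nonempty, weakly compact, convex and $T$-invariant. Lemma 2.2 and Theorem 3.4 apply. ∎

## 4. Nonexistence results

**Theorem 4.1.** *Let $0<\beta\le\frac12$. There are a separable reflexive Banach space $X_\beta$, a nonempty bounded closed convex set $C\subset X_\beta$ and a mapping $T:C\to C$ such that*

(i) $F(T)=\emptyset$;

(ii) *$T$ satisfies (1.2), and hence is α-nonexpansive, for every $\alpha\in[\beta,\frac12]$;*

(iii) *$T$ is Hölder continuous of every order in $(0,1)$.*

The idea is to embed the set $Z$ of Section 2 into a new space by means of nonlinear test functions, each of which is constant near $0$. Approximate fixed points of Alspach's mapping tend weakly to $0$, so their normalized differences become weakly null in the new space. This allows us to apply Lemma 2.3. Flattening a linear functional near $0$ creates an error, which the two cross terms in (1.2) absorb. Embedding a metric space into a reflexive space through Lipschitz test functions and weakly compact factorization is a device used by Kalton [13] for stable metric spaces.

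*Proof.* We use the notation of Section 2 and proceed in six steps.

**Step 1.** Construct a mapping $R:Z\to E$.

For $z\in Z$, the mapping $u\mapsto J(\frac{z+u}2)$ is a $\frac12$-contraction of $(E,\|\cdot\|_1)$ by Lemma 2.5. Let $Rz$ be its fixed point. For $u=Rz$, Lemma 2.5 gives
$$0<\|Uu-u\|_1=2\Big\|Ju-J\Big(\frac{z+u}2\Big)\Big\|_1\le\|z-u\|_1. \tag{4.1}$$

Let $z,w\in Z$, $u=Rz$ and $v=Rw$. We claim that there is a measurable $f:\Omega\to\{-1,1\}$ such that $h=\frac12(f+U^*f)$ satisfies
$$\|u-v\|_1\le(1-\alpha)\langle h,z-w\rangle+\alpha\langle h,u-v\rangle,\qquad\forall\alpha\in[0,\tfrac12]. \tag{4.2}$$
Put $\zeta=\frac12(z-w)+\frac12(u-v)$. Let $f=1$ where $(I+U)\zeta\ge0$, and $f=-1$ elsewhere. By Lemma 2.5(i),
$$\|u-v\|_1\le\tfrac12\|(I+U)\zeta\|_1=\tfrac12\langle f,(I+U)\zeta\rangle=\langle h,\zeta\rangle.$$
This is (4.2) for $\alpha=\frac12$. Since $\langle h,u-v\rangle\le\|u-v\|_1$, it implies (4.2) for $\alpha=0$. The other cases are convex combinations of these two. In particular,
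$$\|Rz-Rw\|_1\le\|z-w\|_1. \tag{4.3}$$

**Step 2.** Construct the test functions.

For $t\in\mathbb R$ and $c\ge0$, put $S(t,c)=\operatorname{sgn}(t)\max\{|t|-c,0\}$. Then $S(t,c)=0$ when $|t|\le c$, and
$$|S(t,c)-t|\le c,\qquad|S(t,c)-S(t',c')|\le|t-t'|+|c-c'|. \tag{4.4}$$

Let Π be the set of all $\pi=(h,k,h_1,h_2)\in L_2(\Omega)^4$ such that
$$|h|+k\le1,\quad|h_1|\le k,\quad|h_2|\le k\quad\text{a.e.},\qquad\|h-U^*h\|_2^2\le4\int_\Omega k. \tag{4.5}$$
This set is bounded, closed and convex. Hence it is compact and metrizable in the weak topology. For $\pi\in\Pi$, write $m=\int_\Omega k$ and define
$$\rho_\pi(z)=\min\Big\{m-\langle h_1,z\rangle,\ m-\langle h_2,z\rangle,\ \frac m2\Big\},\qquad z\in Z.$$
By (4.5),
$$0\le\rho_\pi\le\frac m2,\qquad|\rho_\pi(z)-\rho_\pi(w)|\le\int_\Omega k|z-w|. \tag{4.6}$$
The first family of test functions is
$$g_{\pi,\sigma}(z)=S\Big(\langle h,z\rangle,\frac\beta2\rho_\pi(z)\Big)+\sigma\rho_\pi(z),\qquad(\pi,\sigma)\in\Pi\times[-\tfrac12,\tfrac12]. \tag{4.7}$$

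Next, put $\psi(0)=0$ and $\psi(c)=(1-\log c)^{-1}$ for $0<c\le1$. Let $B=\{h\in L_2(\Omega):|h|\le1\text{ a.e.}\}$, with the weak topology. The second family is
$$g_{h,c}(z)=\psi(c)\,S(\langle h,z\rangle,c),\qquad(h,c)\in B\times[0,1]. \tag{4.8}$$

Let Γ be the disjoint union of the two parameter sets. It is compact and metrizable. We claim that the functions $g_\gamma$, $\gamma\in\Gamma$, have the following properties:

(G1) $|g_\gamma(z)|\le1$, and $(\gamma,z)\mapsto g_\gamma(z)$ is separately continuous on $\Gamma\times Z$;

(G2) $|g_\gamma(z)-g_\gamma(w)|\le\|z-w\|_1$ for all $z,w\in Z$;

(G3) each $g_\gamma$ is constant on some neighborhood of $0$ in $Z$.

Separate continuity follows from that of the inner product in the weak topology. For the family (4.8), the bound in (G1) is clear, and (G2) follows from (4.4). Also, $g_{h,0}=0$, and for $c>0$ the function $g_{h,c}$ vanishes on $\{z:|\langle h,z\rangle|<c\}$. This gives (G3).

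For the family (4.7), we have $|g_{\pi,\sigma}|\le\|h\|_1+m/4\le1$. By (4.4)–(4.6),
$$|g_{\pi,\sigma}(z)-g_{\pi,\sigma}(w)|\le\int_\Omega\Big(|h|+\Big(\frac\beta2+|\sigma|\Big)k\Big)|z-w|\le\|z-w\|_1.$$
To check (G3), suppose first that $m>0$. On the neighborhood of $0$ defined by
$$|\langle h,z\rangle|<\frac{\beta m}4,\qquad|\langle h_1,z\rangle|<\frac m2,\qquad|\langle h_2,z\rangle|<\frac m2,$$
we have $\rho_\pi=m/2$ and $g_{\pi,\sigma}=\sigma m/2$. If $m=0$, then $\rho_\pi=0$, and $U^*h=h$ by (4.5). By ergodicity, $h$ is constant. Hence $\langle h,z\rangle=0$ on $Z$, and $g_{\pi,\sigma}=0$. This proves the claim.

**Step 3.** Define $C$ and $T$, and prove conclusion (i).

Let $Y=\mathcal C(\Gamma)$ with the supremum norm $\|\cdot\|_\infty$. This space is separable. Let $\mathcal P(Z)$ be the set of Borel probability measures on $Z$, which is compact and metrizable in the weak\* topology. For $\mu\in\mathcal P(Z)$, put
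$$\hat\mu(\gamma)=\int_Zg_\gamma\,d\mu,\qquad\gamma\in\Gamma.$$
By (G1) and dominated convergence, $\hat\mu\in Y$. If $\mu_n\to\mu$, then (G1) shows that $\hat\mu_n\to\hat\mu$ pointwise and boundedly, hence weakly in $Y$. Therefore
$$C=\{\hat\mu:\mu\in\mathcal P(Z)\}$$
is a weakly compact convex subset of $Y$. Let $e(z)\in C$ be the image of the Dirac measure at $z$. By (G2),
$$\|e(z)-e(w)\|_\infty\le\|z-w\|_1. \tag{4.9}$$

Each $\mu\in\mathcal P(Z)$ has a barycenter $\bar\mu\in Z$, determined by $\langle h,\bar\mu\rangle=\int_Z\langle h,z\rangle\,d\mu(z)$ for all $h\in L_2(\Omega)$. Put
$$\varphi(t)=\frac t2\,\psi\Big(\frac t4\Big),\qquad0\le t\le2.$$
This function is continuous and strictly increasing, and $\varphi(0)=0$. Given $\mu,\nu\in\mathcal P(Z)$, use (4.8) with $h=\operatorname{sgn}(\bar\mu-\bar\nu)$ and $c=\frac14\|\bar\mu-\bar\nu\|_1$. By (4.4),
$$\|\hat\mu-\hat\nu\|_\infty\ge\psi(c)\big(\langle h,\bar\mu-\bar\nu\rangle-2c\big)=\varphi(\|\bar\mu-\bar\nu\|_1). \tag{4.10}$$
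In particular, $\hat\mu$ determines $\bar\mu$. We may therefore define $T:C\to C$ by
$$T\hat\mu=e(R\bar\mu).$$
For $x=\hat\mu$ and $u=R\bar\mu$, it follows from (4.10) and (4.1) that
$$\|x-Tx\|_\infty\ge\varphi(\|\bar\mu-u\|_1)\ge\varphi(\|Uu-u\|_1)>0. \tag{4.11}$$
Thus $F(T)=\emptyset$.

**Step 4.** Establish the main inequality in $Y$.

Fix $\alpha\in[\beta,\frac12]$. Let $x=\hat\mu$, $y=\hat\nu$, $u=R\bar\mu$ and $v=R\bar\nu$, and put
$$M=(1-2\alpha)\|x-y\|_\infty+\alpha\|Tx-y\|_\infty+\alpha\|x-Ty\|_\infty.$$
We show that
$$\|Tx-Ty\|_\infty\le\|u-v\|_1\le M. \tag{4.12}$$
The first inequality is (4.9).

For the second, take $f$ and $h$ as in (4.2) for the points $\bar\mu$ and $\bar\nu$, and put $k=1-|h|$. Since $f$ and $U^*f$ take only the values $\pm1$, we have $(f-U^*f)^2=4k$. Hence
$$\|h-U^*h\|_2^2=\big\|\tfrac12(I+U^*)(f-U^*f)\big\|_2^2\le4\int_\Omega k.$$
It follows that $\pi=(h,k,ku,kv)\in\Pi$. Write
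$$\ell=\langle h,\cdot\rangle,\qquad\rho=\rho_\pi,\qquad g_0=g_{\pi,0},\qquad g_\pm=g_{\pi,\pm1/2}=g_0\pm\tfrac12\rho.$$
Because $u^2=v^2=1$, we have $\langle ku,u\rangle=\langle kv,v\rangle=m$. So $\rho(u)=\rho(v)=0$, and therefore $g_-(u)=\ell(u)$ and $g_+(v)=\ell(v)$. Evaluating at the three corresponding points of Γ gives
$$\begin{aligned}
\|x-y\|_\infty&\ge\int g_0\,d\mu-\int g_0\,d\nu,\\
\|Tx-y\|_\infty&\ge\ell(u)-\int g_-\,d\nu,\\
\|x-Ty\|_\infty&\ge\int g_+\,d\mu-\ell(v).
\end{aligned}$$
Multiply these inequalities by the nonnegative numbers $1-2\alpha$, α and α, and add. We get
$$M\ge\int\Big((1-\alpha)g_0+\frac\alpha2\rho\Big)d\mu-\int\Big((1-\alpha)g_0-\frac\alpha2\rho\Big)d\nu+\alpha\ell(u-v).$$
By (4.4), $|g_0-\ell|\le\frac\beta2\rho\le\frac\alpha2\rho$. Hence, everywhere on $Z$,
$$(1-\alpha)g_0-\frac\alpha2\rho\le(1-\alpha)\ell\le(1-\alpha)g_0+\frac\alpha2\rho.$$
Using (4.2), we conclude that
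$$M\ge(1-\alpha)\ell(\bar\mu-\bar\nu)+\alpha\ell(u-v)\ge\|u-v\|_1.$$
This proves (4.12).

**Step 5.** Prove that two sets of normalized differences are relatively weakly compact.

For $u,v\in E$, put
$$\Delta(u,v)=\|u-v\|_1+\varphi(\|Uu-u\|_1)+\varphi(\|Uv-v\|_1).$$
This number is positive by Lemma 2.5(ii). Define
$$W_1=\Big\{\frac{e(u)-e(v)}{\Delta(u,v)}:u,v\in E\Big\},$$
$$W_2=\Big\{\frac{\psi(\|u-v\|_1/4)}{\|u-v\|_1}\big(e(u)-e(v)\big):u,v\in E,\ u\ne v\Big\}.$$

Consider a sequence $y_n=t_n(e(u_n)-e(v_n))$ in one of these sets, where $t_n>0$ is the displayed scalar factor. If $\{t_n\}$ has a bounded subsequence, then $\{y_n\}$ has a weakly convergent subsequence, because $C$ is weakly compact. So we may assume $t_n\to\infty$.

In the case of $W_2$, this forces $\|u_n-v_n\|_1\to0$. By (4.9), $\|y_n\|_\infty\le\psi(\|u_n-v_n\|_1/4)\to0$.

In the case of $W_1$, we have $\Delta(u_n,v_n)\to0$. By Lemma 2.5(iii), both $u_n$ and $v_n$ tend to $0$ in $Z$. For each fixed $\gamma\in\Gamma$, property (G3) now gives $g_\gamma(u_n)=g_\gamma(v_n)$, and hence $y_n(\gamma)=0$, for all large $n$. Also, $\|y_n\|_\infty\le1$ by (4.9). Thus $y_n\to0$ weakly in $Y$.

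By the Eberlein–Šmulian theorem, $W_1$ and $W_2$ are relatively weakly compact.

**Step 6.** Define $X_\beta$, and prove conclusions (ii) and (iii).

Apply Lemma 2.3 to $W=C\cup W_1\cup W_2$. Let $X_\beta$ be the resulting space $X_0$ with the norm
$$\|x\|=\max\Big\{\|x\|_\infty,\ \frac\beta5|x|_0\Big\}.$$
This norm is equivalent to $|\cdot|_0$, so $X_\beta$ is separable and reflexive. The convex set $C$ is bounded in $X_\beta$ because $C\subset W$. It is closed in $X_\beta$ because it is closed in $Y$.

Take $\alpha,x,y,u,v$ and $M$ as in Step 4. By (4.11), (4.12) and the definition of $M$,
$$\varphi(\|Uu-u\|_1)\le\|x-Ty\|_\infty+\|Ty-Tx\|_\infty\le\frac M\alpha+M\le\frac{2M}\beta.$$
By symmetry, the same bound holds for $v$. Hence $\Delta(u,v)\le5M/\beta$. Since $W_1$ lies in the unit ball of $|\cdot|_0$,
$$\frac\beta5|Tx-Ty|_0\le\frac\beta5\Delta(u,v)\le M.$$
Combining this with (4.12) and $\|\cdot\|_\infty\le\|\cdot\|$, we obtain
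$$\|Tx-Ty\|\le M\le(1-2\alpha)\|x-y\|+\alpha\|Tx-y\|+\alpha\|x-Ty\|.$$
Together with Remark 1.1, this proves (ii).

Finally, let $0<\theta<1$. By the definition of ψ, there is a constant $A$ such that
$$\frac t{\psi(t/4)}\le At^\theta\quad\text{and}\quad t\le A\varphi(t)^\theta,\qquad0<t\le2.$$
Suppose that $u\neq v$, since otherwise $Tx=Ty$. We use (4.9) and the inclusion $W_2\subset W$, and then (4.3) and (4.10), to get
$$\|Tx-Ty\|\le\frac{\|u-v\|_1}{\psi(\|u-v\|_1/4)}\le A\|\bar\mu-\bar\nu\|_1^\theta\le A^{1+\theta}\|x-y\|^{\theta^2}.$$
As $\theta^2$ ranges over $(0,1)$, conclusion (iii) follows. ∎

**Corollary 4.2.** *There is a separable reflexive Banach space $X$ with the following properties.*

(i) *Every nonexpansive self-mapping of a nonempty bounded closed convex subset of $X$ has a fixed point.*

(ii) *For each $\alpha\in(0,\frac12]$, some nonempty bounded closed convex subset of $X$ admits a uniformly continuous self-mapping which satisfies (1.1) and (1.2) and has no fixed point.*

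(iii) *For each $\varepsilon>0$, some nonempty bounded closed convex set $C\subset X$ admits a uniformly continuous self-mapping $T$ with $F(T)=\emptyset$ and*
$$\|Tx-Ty\|\le\|x-y\|+\varepsilon\min\{\|x-Tx\|,\|y-Ty\|\},\quad\forall x,y\in C.$$

*Proof.* Let $X$ be the $\ell_2$-sum of the spaces $X_{1/n}$, $n\ge2$. It is separable and reflexive, and it contains each $X_{1/n}$ isometrically. So (i) follows from Lemma 2.4(iv), and (ii) follows from Theorem 4.1.

For (iii), substitute $\|Tx-y\|\le\|Tx-Ty\|+r(y)$ and $\|x-Ty\|\le\|x-y\|+r(y)$ into (1.2). This gives
$$\|Tx-Ty\|\le\|x-y\|+\frac{2\alpha}{1-\alpha}r(y).$$
The same inequality holds with $r(x)$ in place of $r(y)$. It remains to take α sufficiently small in (ii). ∎

**Corollary 4.3.** *Let $a,b,c\ge0$ and $a+2b+2c=1$. The following are equivalent:*

(i) *for every nonempty bounded closed convex subset $C$ of a separable reflexive space, every mapping $T:C\to C$ satisfying (1.3) has a fixed point;*

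(ii) *$b>0$ or $c=0$.*

*Proof.* The four cases of Lemma 2.4 exhaust (ii). If (ii) fails, then $b=0$ and $0<c\le\frac12$. In that case (1.3) is (1.2) with $\alpha=c$, and Theorem 4.1 shows that (i) fails. ∎

**Remark 4.4.** (i) Corollary 3.5 extends the theorem of Aoyama and Kohsaka [2]. In particular, the single-valued case of [16, Theorem 3.8] remains true under every equivalent norm on a Hilbert space. For $\alpha=0$, Theorem 3.4 is contained in [18] when $X$ is reflexive, and in [22] when $X$ is isomorphic to $c_0$. Our contribution in that theorem is the range $0<\alpha<1$.

(ii) The mappings of Theorem 4.1 are generalized α-nonexpansive in the sense of Pant and Shukla [19]. Taking $\beta\le\frac13$, we also obtain one mapping that satisfies both the hybrid and the $\frac12$-nonspreading norm inequalities considered in [16]. None of these conditions therefore guarantees a fixed point on bounded closed convex subsets of reflexive spaces.

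(iii) By Theorem 3.4, each space $X_\beta$ has Szlenk index greater than ω, so it is not superreflexive. Steps 4 and 6 use $1-2\alpha\ge0$, and the construction does not settle whether a reflexive counterexample exists for $\frac12<\alpha<1$.
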